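# Exact Predictive Inference for Data with Group Symmetries around an Unknown Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The SymmPI method of Dobriban and Yu (2023) gives prediction regions with exact coverage when the data distribution is invariant under a compact group. Its authors ask whether the method extends to data that become invariant only after a transformation with unknown parameters. We obtain such an extension for every compact group acting orthogonally, with an unknown mean in any $p$-dimensional subspace. We construct a randomized region with coverage exactly $1-\alpha$ and a deterministic region with coverage at least $1-\alpha$, assuming only that the noise is invariant.

Their accuracy depends on a leverage parameter $h$, which is of order $p/N$ for well-spread subspaces of $\mathbb R^N$. Under second-moment and anti-concentration conditions, the deterministic region disagrees with the SymmPI region that knows the mean with probability $O(h^{1/3})$. For the exact region the bound is $O(h^{1/3}+ph)$. We show that the exponent $1/3$ is optimal. The condition $ph\to0$ is also sharp: in some models with $p\asymp\sqrt N$, the deterministic region is consistent, while every exact region is asymptotically no better than a coin toss.

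## 1 Introduction

A prediction region is most useful when its coverage is known at the sample size at hand. Conformal prediction achieves this for exchangeable data (Vovk et al., 2005), and extends to subgroups of permutations (Chernozhukov et al., 2018).

Dobriban and Yu (2023) treat all compact groups. Suppose that the data $Z$ are distributionally invariant and are processed by a distributionally equivariant map $V$. Their main theorem gives a randomized region $T_r$ and a deterministic region $T$ with

$$1-\alpha=\mathbb P(Z\in T_r)\le \mathbb P(Z\in T)\le 1-\alpha+\text{(expected orbit mass at the threshold)}.\tag{1}$$

However, in many models only the noise is symmetric. Covariate effects on a network, fixed effects in a hierarchical model, and an unknown center of rotation all destroy the invariance of $Z$. Subtracting an estimated mean does not in general restore it. Handling unknown parameters is the first open question in the concluding section of Dobriban and Yu (2023). We make the following contributions.

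1. We prove exact coverage for data that are invariant only up to an unknown transformation (Theorem 4.2). The theorem turns two conservative rules, one that rejects and one that accepts, into an exact region. Without an unknown parameter, it recovers randomized SymmPI.

2. For an unknown mean in a subspace, we construct such rules for every compact group acting orthogonally (Algorithm 1). Our main result, Theorem 4.3, gives the analogue of (1). It also compares both regions with the oracle region that knows the mean, at rate $h^{1/3}$.

3. We show that no method, whatever its coverage, improves this rate uniformly over groups and noise laws (Theorem 4.4).

4. We locate the limit of exact coverage (Theorem 4.5). When $h\asymp p/N$, conservative regions can match the oracle for $p=o(N)$, and exact regions for $p=o(\sqrt N)$. Over general groups, the second range cannot be extended to $p=O(\sqrt N)$.

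> **Algorithm 1: SymmPI with an unknown mean**
>
> **Require:** group $\mathcal G$, map $V$, subspace $W$, test function $\psi$, level $1-\alpha$, observed data $z_{\rm obs}$.
> 1. Compute the matrix $\Gamma$ in (5), which does not depend on the data.
> 2. Form the rules $R$ and $A$ in (7), with $W_0=W$.
> 3. For each $z$ with $\mathrm{obs}(z)=z_{\rm obs}$, compute $\phi(V(z))$ from (3).
> 4. Draw $U'\sim\mathrm{Unif}[0,1]$ and **return** those $z$ with $U'<1-\phi(V(z))$.

Section 2 gives the setting and Section 3 discusses related work. Section 4 presents the method and its properties, and Section 5 concludes. Proofs are in Section 6.

**Notation.** We write $=_d$ for equality in distribution and $Q_{1-\alpha}(X)=\inf\{t:\mathbb P(X\le t)\ge1-\alpha\}$. The standard basis vectors are $e_i$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\preceq$ the semidefinite order. We put $\|v\|_\Gamma^2=v^\top\Gamma v$.

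## 2 Preliminaries

### 2.1 Group Theoretic Background

Let $\mathcal G$ be a compact Hausdorff group with identity $e$ and Haar probability measure $U$. We write $dg$ for integration against $U$. A draw $G\sim U$ is always independent of the data, and satisfies $G^{-1}=_dG$. The group acts measurably on a space $E$ by $v\mapsto gv$. A random element $\varepsilon\in E$ is *invariant* if $G\varepsilon=_d\varepsilon$, or equivalently if $g\varepsilon=_d\varepsilon$ for all $g$.

Suppose that $E$ is Euclidean and the action is continuous and orthogonal. For $M\succeq0$, let $\overline M=\int g^\top Mg\,dg$. This matrix commutes with the action, so its top eigenspace is an invariant subspace. Hence $\|\overline M\|\le \operatorname{tr}(M)/D$, where $D$ is the smallest dimension of a nonzero invariant subspace.

### 2.2 Distributional Invariance up to Unknown Parameters

The complete data are $Z$, and we observe $\mathrm{obs}(Z)$ for an arbitrary observation function. A known map $V$ sends the data to $E$.

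**Definition 2.1.** Let $\Theta$ be a family of measurable maps $E\to E$. We say that $V(Z)$ is *invariant up to* $\Theta$ if $V(Z)=\theta(\varepsilon)$ for a fixed unknown $\theta\in\Theta$ and an invariant $\varepsilon$.

The assumptions behind (1) imply that $V(Z)$ is invariant, which is the case $\Theta=\{\mathrm{id}\}$. Our constructions concern the following case.

**Definition 2.2 (Location model).** The space $E$ is Euclidean and the action is continuous and orthogonal. We have

$$V(Z)=\mu+\varepsilon,\qquad \mu\in W,$$

where $\varepsilon$ is invariant and $W$ is a known subspace of dimension $p\ge1$, with orthogonal projection $P$. The test function $\psi:E\to\mathbb R$ is convex, and $|\psi(u)-\psi(v)|\le\|L(u-v)\|$ for a nonzero linear map $L$.

Typical test functions are a coordinate, its absolute value, or the norm of a block. The *leverage parameter* $h$ is defined by

$$\lambda=\|\overline{L^\top L}\|,\qquad h=\max\{\|\overline P\|,\ p\lambda,\ \|LP\|_F^2\},\qquad \delta=h^{1/3}.\tag{2}$$

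If $\|L\|_F\le1$, the first two entries of the maximum are at most $p/D$. If $L$ extracts a coordinate, the third is the usual leverage of that coordinate.

Let $t_s(v)=Q_{1-s}(\psi(Gv))$. If $\mu$ were known, SymmPI would give the *oracle region*

$$T^*=\{z:\psi(V(z)-\mu)\le t_\alpha(V(z)-\mu),\ \mathrm{obs}(z)=z_{\rm obs}\}.$$

In probability statements, regions are evaluated at $z_{\rm obs}=\mathrm{obs}(Z)$. We measure the accuracy of a region $T'$ by

$$\mathrm{err}(T')=\mathbb P(Z\in T'\,\triangle\,T^*).$$

This is the expected mass of the symmetric difference under the law of the unobserved data. Throughout, $\alpha\in(0,1)$.

### 2.3 Examples

We add an unknown mean to four settings of the kind studied by Dobriban and Yu (2023).

- **Setting (a): Exchangeable noise.** $Z\in\mathbb R^N$ follows a linear model with fixed covariates and exchangeable errors.
- **Setting (b): Network-structured noise.** The errors are invariant under the automorphism group of a graph, but the vertex covariates are arbitrary.
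- **Setting (c): Unknown center of rotation.** $Z_i=c+\varepsilon_i\in\mathbb R^d$ for $i\le n$. The noise law is unchanged by permuting the $\varepsilon_i$ and applying an orthogonal map to each.
- **Setting (d): Two-layer hierarchical noise.** There are $K$ branches of size $M$, with fixed covariates. The errors are invariant under the group $\Lambda_{K,M}$ of permutations that map branches to branches.

## 3 Related Works

Several recent papers extend predictive inference under group symmetry. Shen and Yu (2026) obtain near-conditional coverage for invariant data. Min et al. (2026) use density-ratio weights to allow departures from invariance under a finite group. Huang (2026) bounds the coverage loss caused by approximate invariance, as does the distribution shift theorem of Dobriban and Yu (2023). In our setting the law of $V(Z)$ can be singular to every invariant law, and no coverage is lost.

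The joint coverage regions of Dobriban and Lin (2023) are closest in generality. They cover the pair consisting of the parameter and the unobserved data. Projecting them gives prediction regions that are valid but in general conservative. For Gaussian noise, exact prediction intervals in linear models are classical; see Vovk et al. (2009).

There is also a literature on testing regression coefficients. Randomizing residuals is asymptotically valid under suitable conditions (Freedman and Lane, 1983; Toulis, 2019). Lei and Bickel (2021) obtain exact tests under exchangeability from contrasts that remove the nuisance, and Halkiewicz (2026) does so under blockwise sign symmetry. Wen et al. (2025) and Guan (2024) regress on the design together with a permuted copy of it. The first of these tests is conservative. The second has level at most $2\alpha$, and Li et al. (2026) show that this factor is sharp for its group version.

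We borrow the doubled nuisance space from Wen et al. (2025) and Guan (2024), and the symmetry between the two copies from Guan (2024). Optimizing over a confidence set for a nuisance parameter follows Berger and Boos (1994). Our convex surrogate for a quantile is the conditional value-at-risk (Rockafellar and Uryasev, 2000), which is closely related to the loss of Koenker and Bassett (1978). The proof of Theorem 4.5 uses Hunt–Stein averaging (Lehmann and Romano, 2005) and the finite-difference method for characterization problems (Kagan et al., 1973).

## 4 Predictive Inference with Group Symmetries and Unknown Parameters

### 4.1 Constructing Prediction Regions

SymmPI reaches exact coverage by randomizing at a quantile over the orbit of the data. Here the orbit of the noise is unknown. We instead move rejection probability between pairs of points $v$ and $gv$, using only information that is free of the parameter at both points.

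**Definition 4.1 (Rules).** For a measurable $f:E\times\mathcal G\to[0,1]$, let $f^\dagger(v,g)=f(gv,g^{-1})$. We call $f$ a *rule of level* $a$ if the following hold:

- Both $f$ and $f^\dagger$ are unchanged when $v$ is replaced by $\theta(v)$, for every $\theta\in\Theta$.
- For every $v$, we have $\int f(v,g)\,dg\le a$.

One can read $f(v,g)$ as a decision about $gv$, and $f^\dagger(v,g)$ as a decision about $v$. Given a rejecting rule $R$ of level $\alpha$ and an accepting rule $A$ of level $1-\alpha$, define

$$\phi(v)=\alpha+\int\big[R^\dagger A-RA^\dagger\big](v,g)\,dg.\tag{3}$$

With an independent $U'\sim\mathrm{Unif}[0,1]$, the randomized region is

$$T_r=\{z:U'<1-\phi(V(z)),\ \mathrm{obs}(z)=z_{\rm obs}\}.\tag{4}$$

We now build the rules for the location model. Fix $W_0\in\{W,\{0\}\}$, with projection $P_0$. The first choice will give $T_r$, and the second a deterministic region.

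**Residuals.** Call $g$ *separated* if $\|PgP_0\|\le1/2$. Let $H_g$ be the projection onto $W_0+g^{-1}W$. Set $\Pi_g=H_g-P_0$ if $g$ is separated, and $\Pi_g=0$ otherwise. The rules will use $v$ only through the residual $r=(I-H_g)v$.

**A confidence set.** Let $|w|_g^2=\lambda\|w\|^2+\|Lgw\|^2$, and define

$$\Gamma_0=\int\Pi_g(\lambda I+g^\top L^\top Lg)\Pi_g\,dg,\qquad \Gamma_{k+1}=\frac1{4h}\int\Pi_g\Gamma_k\Pi_g\,dg,\qquad \Gamma=\sum_{k\ge0}\Gamma_k.\tag{5}$$

The series converges by Lemma 6.1. The first term measures the error made in passing to residuals. The later terms allow this error to be bounded from the residual itself. Put

$$\rho=2\|r\|_\Gamma/\sqrt\delta,\qquad B=\{r+w:\ w\in\operatorname{range}(\Pi_g),\ |w|_g\le\rho\}.$$

**Quantiles.** For $a\in(0,1)$, let

$$\Psi_a(v)=\int_0^a t_s(v)\,ds=\max\Big\{\int f(g)\psi(gv)\,dg:\ 0\le f\le1,\ \int f\,dg=a\Big\}.\tag{6}$$

The second expression shows that $\Psi_a$ is $\mathcal G$-invariant and convex. It is $\sqrt\lambda$-Lipschitz, since $\int\|Lgw\|\,dg\le\sqrt\lambda\|w\|$. We compare the score with a difference quotient of minima:

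$$S_a=\psi(gr)-\delta^{-1}\Big(\min_B\Psi_{a+\delta}-\min_B\Psi_a\Big).$$

Convexity makes these minima accurate, because a fixed subgradient is nearly orthogonal to the range of $\Pi_g$ for most $g$.

**Rules.** Define

$$R(v,g)=\mathbf 1\{g\text{ separated},\ S_{\alpha-7\delta}>3\rho\},\qquad A(v,g)=\mathbf 1\{g\text{ separated},\ S_{\alpha+6\delta}<-3\rho\}.\tag{7}$$

We set $R=0$ if $\alpha\le7\delta$, and $A=0$ if $1-\alpha\le7\delta$. The rules are measurable, because $\rho$ and $S_a$ are continuous on the closed set where $g$ is separated.

The region $T_r$ uses (7) with $W_0=W$. Writing $R_0$ for the function $R$ built with $W_0=\{0\}$, the deterministic region is

$$T=\{z:R_0(V(z),e)=0,\ \mathrm{obs}(z)=z_{\rm obs}\}.$$

### 4.2 Theoretical Properties

#### 4.2.1 Coverage Guarantee

The first result holds on any measurable space and for any family $\Theta$. It is proved in Section 6.1.

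**Theorem 4.2 (Exact coverage with unknown parameters).** *Let $V(Z)$ be invariant up to $\Theta$, and let $R$ and $A$ be rules of levels $\alpha$ and $1-\alpha$. Then $0\le\phi\le1$, and the region (4) satisfies $\mathbb P(Z\in T_r)=1-\alpha$.*

To recover randomized SymmPI, take $\Theta=\{\mathrm{id}\}$ and let $\phi^*(v)$ be the probability that it excludes $v$. Then $R(v,g)=\phi^*(gv)$ and $A=1-R$ give $\phi=\alpha+\phi^*(1-\alpha)-\alpha(1-\phi^*)=\phi^*$.

The main result needs two more quantities. The first replaces the mass at the threshold in (1) by the largest mass of an interval:

$$\omega_v(b)=\sup_tU\{g:\ t\le\psi(gv)\le t+b\}.$$

The second is $\beta=U\{g:\|PgP\|>1/2\}$. By Markov's inequality applied to $\|PgP\|_F^2$,

$$\beta\le4\operatorname{tr}(P\overline P)\le4ph.$$

**Theorem 4.3 (Coverage and accuracy with an unknown mean).** *In the location model, for every $\mu\in W$, every invariant $\varepsilon$ and every observation function,*

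$$1-\alpha=\mathbb P(Z\in T_r)\le\mathbb P(Z\in T).$$

*Suppose also that $\mathbb E\,\varepsilon\varepsilon^\top\preceq\sigma^2I$ for some $\sigma>0$, and let $\omega=\big(\mathbb E[\omega_\varepsilon(\sigma h^{1/3})^2]\big)^{1/2}$. Then, for a universal constant $C$,*

$$\mathbb P(Z\in T)\le1-\alpha+C(h^{1/3}+\omega),$$

$$\mathrm{err}(T)\le C(h^{1/3}+\omega),\qquad \mathrm{err}(T_r)\le C(h^{1/3}+\omega)+4\beta.$$

See Section 6.2 for the proof. Neither region uses $\sigma$ or $\omega$. Convexity of $\psi$ can be dropped at the cost of replacing $h^{1/3}$ by $h^{1/5}$; see Remark 6.4.

To interpret $\omega$, suppose that the law of $\psi(G\varepsilon)$ given $\varepsilon$ is the empirical law of $n$ i.i.d. scores with bounded density. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality states that $\mathbb P(\sup|\hat F_n-F|>x)\le2e^{-2nx^2}$ (Massart, 1990). It gives $\omega=O(\sigma h^{1/3}+n^{-1/2})$.

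#### 4.2.2 Optimality

One might expect the parametric rate $h^{1/2}$. The next result, proved in Section 6.3, shows that dependence permitted by the group rules this out.

**Theorem 4.4 (The exponent is optimal).** *For each $\alpha$ there are $c_\alpha,C_\alpha>0$ such that the following holds for all large $N=2K$ and all $1\le p\le N/8$. Let $\mathcal G=\Lambda_{K,2}$ act on $\mathbb R^N$, with $V=\mathrm{id}$ and $\psi(v)=v_N$. There are a $p$-dimensional subspace $W$ and an invariant noise law with*

$$p/N\le h\le2p/N,\qquad \sigma^2=3,\qquad \omega\le C_\alpha h^{1/3},$$

*for which every possibly randomized region $T'$ has $\sup_{\mu\in W}\mathrm{err}(T')\ge c_\alpha h^{1/3}$.*

Thus $T$ attains the optimal worst-case rate. So does $T_r$ when $ph=O(h^{1/3})$. For larger $p$, the term $\beta$ reflects a real obstruction, as we prove in Section 6.4.

**Theorem 4.5 (The limit of exact coverage).** *Let $N=m^2+1$ with $m\ge2$. Let the cyclic group act on $\mathbb R^N$ by shifts, let $V=\mathrm{id}$, and let $\psi$ be a coordinate. There is a subspace $W$ with $p=2m$ and $h\le3m/N$, hence $ph\le6$, with the following property.*

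*Let $T'$ be any randomized region whose coverage is exactly $1-\alpha$ for all $\mu\in W$ and all invariant noise laws. Then, for $\varepsilon\sim\mathcal N(0,I_N)$ and $m\to\infty$,*

$$\sup_{\mu\in W}\mathrm{err}(T')\ge2\alpha(1-\alpha)-o(1).$$

The value $2\alpha(1-\alpha)$ is the limiting error of ignoring the data and returning the empty set with probability $\alpha$, and everything otherwise. In the same model, Theorem 4.3 gives $\mathrm{err}(T)=O(N^{-1/6})$. With unknown parameters, exact coverage can therefore cost far more than the tie-breaking in (1).

### 4.3 Computational Considerations

The matrix $\Gamma$ is computed once, and each minimum in $S_a$ is a convex program in at most $p$ variables. Our guarantees assume that the integrals over $\mathcal G$ are evaluated exactly. We do not analyze Monte Carlo versions.

The constants are not optimized, and the rejecting rule is active only when $7h^{1/3}<\alpha$. Unlike in SymmPI, $T_r$ need not be contained in $T$.

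### 4.4 Examples Revisited

**Setting (a).** Let $V$ subtract the sample mean, so that $E=\{v:\sum_iv_i=0\}$ and $W$ is spanned by the centered covariates. Take $\psi(v)=|v_N|$. The action is irreducible, and $h=\max\{p/(N-1),P_{NN}\}$. Here $\beta$ can be much smaller than $ph$, as we prove in Section 6.5.

**Proposition 4.6.** *In Setting (a), with $h_*=\max_iP_{ii}$, we have $\beta\le2p\exp\{-1/(60h_*)\}$.*

Hence $T_r$ matches the oracle when $h_*\log(2p)\to0$ and $\omega\to0$. For balanced designs this allows $p=o(N/\log N)$.

**Setting (b).** For a vertex-transitive graph on $N$ vertices and $\psi(v)=|v_N|$, we have $\lambda=1/N$. On a cycle with its group of shifts, $\|\overline P\|$ is the maximum of $\|Pf\|^2$ over unit Fourier vectors $f$. It is small when the covariates are spread over many frequencies.

**Setting (c).** The action on $\mathbb R^{nd}$ is irreducible and $p=d$. For $\psi(v)=\|v_n\|$, we get $h=d/n$ and $\beta\le4d/n$.

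**Setting (d).** For $K,M\ge2$, the centered space has irreducible components of dimensions $K-1$ and $K(M-1)$. With $N=KM$ and $\psi(v)=|v_N|$, we get $h\le\max\{p/(K-1),P_{NN}\}$.

## 5 Conclusion and Discussion

The coverage guarantee of SymmPI survives an unknown mean for every compact group acting orthogonally. The worst-case cost in accuracy is of order $h^{1/3}$, and exact coverage has an additional threshold at $ph\asymp1$.

Two questions remain. For nonlinear families $\Theta$, Theorem 4.2 reduces exact coverage to finding two conservative rules, but we have not constructed accurate ones. Also, our accuracy criterion weights candidate values by their probability, so it does not bound the Lebesgue measure of a region in the far tails.

## 6 Proofs

### 6.1 Proof of Theorem 4.2

All four functions in (3) take values in $[0,1]$. Therefore

$$0\le\alpha-\int R(v,g)\,dg\le\phi(v)\le\alpha+\int A(v,g)\,dg\le1.$$

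By Definition 4.1, $\phi(V(Z))=\phi(\varepsilon)$.

Since $g\varepsilon=_d\varepsilon$ for each $g$, the element $G\varepsilon$ is independent of $G$ and has the law of $\varepsilon$. As $G^{-1}=_dG$,

$$(G\varepsilon,G^{-1})=_d(\varepsilon,G).\tag{8}$$

The involution $(v,g)\mapsto(gv,g^{-1})$ exchanges $R^\dagger A$ and $RA^\dagger$. By (8), these have the same expectation at $(\varepsilon,G)$. Hence $\mathbb P(Z\notin T_r)=\mathbb E\phi(\varepsilon)=\alpha$. ∎

### 6.2 Proof of Theorem 4.3

The three lemmas below hold for both choices of $W_0$. We repeatedly use

$$U\{\psi(gv)>t_s(v)\}\le s\le U\{\psi(gv)\ge t_s(v)\}.\tag{9}$$

**Lemma 6.1.** *We have $\|\int\Pi_g\,dg\|\le2h$, $\operatorname{tr}\Gamma\le10h$, and $\int\Pi_g\Gamma\Pi_g\,dg\preceq4h\Gamma$.*

*Proof.* Let $g$ be separated, and let $P_g=g^\top Pg$ be the projection onto $g^{-1}W$. Write $u=H_gv=u_0+u_1$ with $u_0\in W_0$ and $u_1\in g^{-1}W$. Separation gives $|\langle u_0,u_1\rangle|\le\|u_0\|\|u_1\|/2$, so $\|u_0\|^2+\|u_1\|^2\le2\|u\|^2$. Then

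$$\|u\|^2=\langle u_0,P_0v\rangle+\langle u_1,P_gv\rangle\le\sqrt2\,\|u\|\big(\|P_0v\|^2+\|P_gv\|^2\big)^{1/2}.$$

Thus $\Pi_g\preceq H_g\preceq2(P_0+P_g)$. Multiplying on both sides by $I-P_0$ gives $\Pi_g\preceq2(I-P_0)P_g(I-P_0)$. Both bounds on $\Pi_g$ also hold when $g$ is not separated. Integrating the second proves the first claim.

Since $\Pi_g$ is a projection of rank at most $p$,

$$\operatorname{tr}\Gamma_0\le\lambda p+2\operatorname{tr}\big(P_0\overline{L^\top L}\big)+2\|LP\|_F^2\le5h.$$

Also $\operatorname{tr}\Gamma_{k+1}=(4h)^{-1}\operatorname{tr}(\Gamma_k\int\Pi_g\,dg)\le\operatorname{tr}\Gamma_k/2$. So the series converges and $\operatorname{tr}\Gamma\le10h$. Finally, $\int\Pi_g\Gamma\Pi_g\,dg=4h(\Gamma-\Gamma_0)$. ∎

**Lemma 6.2.** *Let $\delta\le1/4$, $0<a<1-\delta$ and $v\perp W_0$. Put*

$$\tau=\delta^{-1}\int_a^{a+\delta}t_s(v)\,ds\in[t_{a+\delta}(v),t_a(v)].$$

*For all separated $g$ outside a set of measure at most $6\delta$,*

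$$\big|S_a-(\psi(gv)-\tau)\big|\le3\rho\qquad\text{and}\qquad\rho\le3\|v\|_\Gamma/\sqrt\delta.$$

*Proof.* For $c\in\{a,a+\delta\}$, choose a subgradient $u_c$ of $\Psi_c$ at $v$. It does not depend on $g$, and $\|u_c\|^2\le\lambda$. Consider the conditions

1. $\|\Pi_gv\|_\Gamma\le\|v\|_\Gamma/2$;
2. $|\Pi_gv|_g\le\|v\|_\Gamma/\sqrt\delta$;
3. $\|\Pi_gu_c\|\le\delta\sqrt\lambda$ for both values of $c$.

By Lemma 6.1 and (5), the mean squares of the three left sides are at most $4h\|v\|_\Gamma^2$, $\|v\|_\Gamma^2$ and $2h\lambda$. By Markov's inequality, all the conditions hold outside a set of measure at most

$$16h+\delta+4h/\delta^2\le6\delta.$$

Take a separated $g$ satisfying them. Here $r=v-\Pi_gv$, so condition 1 gives

$$\|v\|_\Gamma/\sqrt\delta\le\rho\le3\|v\|_\Gamma/\sqrt\delta.$$

Condition 2 then gives $v\in B$ and $|\psi(gr)-\psi(gv)|\le\rho$.

For $v'\in B$, the difference $v'-v$ lies in the range of $\Pi_g$ and has norm at most $2\rho/\sqrt\lambda$. By convexity and condition 3,

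$$\Psi_c(v')\ge\Psi_c(v)+\langle\Pi_gu_c,v'-v\rangle\ge\Psi_c(v)-2\delta\rho.$$

Hence $\min_B\Psi_c\in[\Psi_c(v)-2\delta\rho,\ \Psi_c(v)]$ for both $c$. The difference quotient in $S_a$ is therefore within $2\rho$ of $\tau$. ∎

**Coverage.** The functions in (7) are unchanged when an element of $W_0+g^{-1}W$ is added to $v$. To bound their levels, we may thus assume $v\perp W_0$. A function set to zero needs no argument, and otherwise $\delta<1/7$.

Apply Lemma 6.2 with $a=\alpha-7\delta$. Outside a set of measure $6\delta$, the equality $R=1$ implies $\psi(gv)>\tau\ge t_{\alpha-6\delta}(v)$. By (9), $\int R\,dg\le\alpha$.

Now apply it with $a=\alpha+6\delta$. Outside a set of measure $6\delta$, the equality $A=1$ implies $\psi(gv)<t_{\alpha+6\delta}(v)$. By (9), $\int A\,dg\le1-\alpha$.

When $W_0=W$, adding $\mu\in W$ to $v$ does not change $R$ or $A$. It does not change $R^\dagger$ or $A^\dagger$ either, because $g\mu\in gW$. So $R$ and $A$ are rules, and Theorem 4.2 gives $\mathbb P(Z\in T_r)=1-\alpha$.

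When $W_0=\{0\}$, every $g$ is separated and $\Pi_g=g^\top Pg$. By induction, each $\Gamma_k$ commutes with the action. Since $\Psi_a$ is invariant, $R_0(v,g)=R_0(gv,e)$. Therefore

$$\mathbb P(Z\notin T)=\mathbb ER_0(\varepsilon,e)=\mathbb ER_0(G\varepsilon,e)=\mathbb ER_0(\varepsilon,G)\le\alpha.$$

**Accuracy.** Let $\chi(y)=\mathbf 1\{\psi(y)>t_\alpha(y)\}$, so that $\chi(\varepsilon)=\mathbf 1\{Z\notin T^*\}$. By (9),

$$\alpha-\omega_y(0)\le\int\chi(gy)\,dg\le\alpha.\tag{10}$$

Let $\beta_0$ be the measure of the non-separated elements. It equals $\beta$ if $W_0=W$, and zero otherwise.

**Lemma 6.3.** *For $y\in E$, put*

$$v=y-P_0y,\qquad \eta=\sqrt{\lambda/\delta}\,\|P_0y\|,\qquad b=\eta+18\|v\|_\Gamma/\sqrt\delta.$$

*For both $f=R$ and $f=1-A$,*

$$\int|f(y,g)-\chi(gy)|\,dg\le15\delta+\beta_0+3\omega_y(2b).$$

*Proof.* If the rule was set to zero, the bound follows from (10). Otherwise, let $a$ be its index in (7), and take $\tau$ from Lemma 6.2. Put $\chi_1(g)=\mathbf 1\{\psi(gy)>\tau\}$.

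By Markov's inequality, $|\psi(gy)-\psi(gv)|\le\eta$ outside a set of measure $\delta$. Also $|\psi(gy)-\tau|>b$ outside a set of measure $\omega_y(2b)$. Off these two sets, $\psi(gv)-\tau$ has the sign of $\psi(gy)-\tau$, and its absolute value exceeds $18\|v\|_\Gamma/\sqrt\delta$. This has two consequences.

First, where the conclusion of Lemma 6.2 also holds, that absolute value exceeds $6\rho$. Then $f(y,g)=f(v,g)=\chi_1(g)$. Hence

$$\int|f(y,g)-\chi_1(g)|\,dg\le7\delta+\beta_0+\omega_y(2b).$$

Second, (9) gives $U\{\psi(gv)>\tau\}\le a+\delta$ and $U\{\psi(gv)\ge\tau\}\ge a$. Both $a$ and $a+\delta$ are within $7\delta$ of $\alpha$, so

$$\Big|\int\chi_1\,dg-\alpha\Big|\le8\delta+\omega_y(2b).$$

The functions $\chi_1(g)$ and $\chi(gy)$ are indicators of nested level sets of $\psi(gy)$. Their $L^1$ distance is thus the absolute difference of their integrals, which by (10) is at most $8\delta+2\omega_y(2b)$. The triangle inequality finishes the proof. ∎

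Now take $y=\varepsilon$. The moment assumption and Lemma 6.1 give

$$(\mathbb Eb^2)^{1/2}\le\sigma\sqrt{p\lambda/\delta}+18\sigma\sqrt{10h/\delta}\le58\sigma\delta.$$

Covering an interval by shorter ones gives $\omega_\varepsilon(2b)\le(1+2b/(\sigma\delta))\,\omega_\varepsilon(\sigma\delta)$. By Cauchy–Schwarz, $\mathbb E\omega_\varepsilon(2b)\le117\omega$. So for $f=R$ and $f=1-A$,

$$\mathbb E|f(\varepsilon,G)-\chi(G\varepsilon)|\le\mathcal E:=15\delta+\beta_0+351\omega.\tag{11}$$

For $W_0=\{0\}$ and $f=R_0$, the left side is $\mathrm{err}(T)$. By (10), $\mathbb P(Z\in T)\le1-\alpha+\omega+\mathrm{err}(T)$.

For $W_0=W$, we have $\mathrm{err}(T_r)=\mathbb E|\phi(\varepsilon)-\chi(\varepsilon)|$. Writing $\chi=\chi(\varepsilon)$ and suppressing the arguments $(\varepsilon,g)$,

$$\begin{aligned}\phi-\chi={}&\int(R^\dagger-\chi)A\,dg+\int R\,(1-A^\dagger-\chi)\,dg\\&-\chi\Big(1-\alpha-\int A\,dg\Big)+(1-\chi)\Big(\alpha-\int R\,dg\Big).\end{aligned}$$

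By (8) and (11), each of the first two terms has expected absolute value at most $\mathcal E$. The two large brackets are nonnegative by the level bounds. By (10) and (11), their expectations are at most $\mathcal E$ and $\mathcal E+\omega$. Hence $\mathrm{err}(T_r)\le4\mathcal E+\omega$. ∎

**Remark 6.4 (Nonconvex test functions).** If $\psi$ is only Lipschitz, take $\delta=h^{1/5}$ and replace $3\rho$ by $3\rho/\delta$ in (7). In Lemma 6.2, omit condition 3. The Lipschitz property gives $\min_B\Psi_c\in[\Psi_c(v)-2\rho,\Psi_c(v)]$, so the lemma holds with error $3\rho/\delta$. In Lemma 6.3, take $b=\eta+18\|v\|_\Gamma/\delta^{3/2}$. Then $(\mathbb Eb^2)^{1/2}\le58\sigma\delta$ still holds for $\delta\le1$, and the rest of the proof is unchanged.

### 6.3 Proof of Theorem 4.4

**The subspace.** Let $d=(p/N)^{1/3}\le1/2$, and define

$$w=d^{-1/2}e_{N-1}+d\,e_N,\qquad W=\operatorname{span}(w,e_1,\dots,e_{p-1}).$$

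The branches are the pairs $\{2k-1,2k\}$. With $L=e_N^\top$, we have $\lambda=1/N$ and $P_{NN}\le d^3=p/N$. The group average of the projection onto $w$ has norm at most $1/K$. The other basis vectors contribute $(p-1)I/N$. Hence $p/N\le h\le2p/N$.

**The noise.** Let $\xi$ be uniform on $[0,1-\alpha]$ with probability $\alpha$, and uniform on $[-\alpha,0]$ otherwise. Then $\mathbb E\xi=0$ and $|\xi|\le1$. On $[-\alpha,1-\alpha]$, its density lies between positive constants $f_0$ and $f_1$ that depend only on $\alpha$.

Let the $K$ pairs be i.i.d. With probability $1-d$, a pair consists of two independent copies of $\xi$. With probability $d/2$ each, it is $(d^{-1/2}\xi,d\xi)$ or $(d\xi,d^{-1/2}\xi)$. This law is invariant and centered. Each pair has covariance with trace at most $3$, so we can take $\sigma^2=3$.

The marginal distribution function $F$ satisfies $F(0)=1-\alpha$. Its density is at most $2f_1$ everywhere, and at least $f_0/2$ on $[-\alpha,1-\alpha]$. The distribution function $\hat F$ of $\psi(G\varepsilon)$ given $\varepsilon$ is the average of two empirical distribution functions, each based on $K$ i.i.d. draws from $F$. By the DKW inequality,

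$$\mathbb P(\sup|\hat F-F|>x)\le4e^{-Nx^2}.$$

It follows that $\omega\le C_\alpha h^{1/3}$. With $\kappa=\min(\alpha,1-\alpha)/2$, it also follows that

$$q:=\mathbb P(|t_\alpha(\varepsilon)|\ge\kappa d)\le4\exp\{-N(f_0\kappa d/4)^2\}.$$

Since $d\ge N^{-1/3}$, we have $q=o(d)$ uniformly in $p$.

**Two means.** Let $\varphi(z)$ be the probability that $T'$, given $\mathrm{obs}(z)$, excludes $z$. With probability $d/2$, the last pair has the form $(d^{-1/2}\xi,d\xi)$. On that event $\varepsilon=\varepsilon'+\xi w$, where $\varepsilon'$ vanishes on the last pair and is independent of $\xi$.

For $x\in[\kappa,2\kappa]$, the data $\varepsilon'+xw$ arise both from $(\mu,\xi)=(0,x)$ and from $(\mu,\xi)=(3\kappa w,x-3\kappa)$. When $|t_\alpha(\varepsilon)|<\kappa d$, the oracle excludes the data in the first case and includes them in the second. The errors at these two means therefore sum to at least

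$$\frac d2f_0\int_\kappa^{2\kappa}\mathbb E\big[(1-\varphi(\varepsilon'+xw))+\varphi(\varepsilon'+xw)\big]\,dx-2q=\frac{df_0\kappa}2-2q.$$

For large $N$, this is at least a constant multiple of $h^{1/3}$. ∎

### 6.4 Proof of Theorem 4.5

**The subspace.** Index coordinates modulo $N$, so that $\psi(v)=v_o$ with $o=m+2$. Let

$$\mathcal I=\{1,\dots,m\},\qquad \mathcal J=\{0,-m,\dots,-(m-1)m\}.$$

Modulo $N$, we have $\mathcal J=\{0,m+1,2m+1,\dots,(m-1)m+1\}$. So $\mathcal I$, $\mathcal J$ and $\{o\}$ are disjoint. Define

$$W=\operatorname{span}\big(\{e_i+e_o/N:i\in\mathcal I\}\cup\{e_j:j\in\mathcal J\}\big).$$

This space differs from the coordinate subspace on $\mathcal I\cup\mathcal J$ by tilting one direction through an angle with tangent $\sqrt m/N$. The two projections thus differ by at most $\sqrt m/N$ in norm. This gives $\|\overline P\|\le3m/N$ and $P_{oo}\le m/N^2$. Since $\lambda=1/N$, we get $h\le3m/N$.

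Every nonzero residue equals $i-j$ for some $i\in\mathcal I$ and $j\in\mathcal J$. The corresponding shift maps $e_j\in W$ to $e_i$. Consequently,

$$e_o\in W+gW\qquad\text{for every }g\ne e.\tag{12}$$

**Averaging over the mean.** Let $\varphi$ be the exclusion probability of $T'$, as in Section 6.3. Exact coverage for noise that is uniform on the orbit of $y$ gives

$$\sum_g\varphi(\mu+gy)=N\alpha\qquad\text{for all }\mu\in W,\ y\in\mathbb R^N.$$

Let $\varphi_k(y)$ be the average of $\varphi(\mu+y)$ over the ball of radius $k$ in $W$. Let $\bar\varphi$ be a weak-* subsequential limit in $L^\infty(\mathbb R^N)$. Then $0\le\bar\varphi\le1$ and

$$\sum_g\bar\varphi\circ g=N\alpha\quad\text{a.e.}\tag{13}$$

For each $w\in W$, we have $\|\varphi_k(\cdot+w)-\varphi_k\|_\infty\to0$. So $\bar\varphi$ is invariant under translations by $W$, and $\bar\varphi\circ g$ under translations by $g^{-1}W$.

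Since $\chi$ takes values in $\{0,1\}$, the error is an affine, weak-* continuous function of the exclusion probability under Gaussian noise. Therefore

$$\sup_{\mu\in W}\mathrm{err}(T')\ge\mathbb E|\bar\varphi(\varepsilon)-\chi(\varepsilon)|.\tag{14}$$

**The limit ignores the test coordinate.** Fix $s\in\mathbb R$. By (12), for each $g\ne e$ there is $w_g\in g^{-1}W$ with $w_g-se_o\in W$. Let $\Delta_wf=f(\cdot+w)-f$, and apply the product of the commuting operators $\Delta_{w_g}$ to (13).

This removes the constant and every term with $g\ne e$. On the remaining term, each $\Delta_{w_g}$ acts as $\Delta_{se_o}$. Thus

$$\Delta_{se_o}^{N-1}\bar\varphi=0\quad\text{a.e.}$$

For almost every $y$, the sequence $k\mapsto\bar\varphi(y+kse_o)$ is then a bounded polynomial, and so is constant. As $s$ is arbitrary, Fubini's theorem shows that $\bar\varphi$ agrees almost everywhere with a function that does not depend on coordinate $o$.

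Hence $\bar\varphi(\varepsilon)$ is independent of $\varepsilon_o$, and it has mean $\alpha$ by (13). The sample quantile $t_\alpha(\varepsilon)$ converges in probability to the standard normal quantile $z_{1-\alpha}$. So $\chi(\varepsilon)=\mathbf 1\{\varepsilon_o>z_{1-\alpha}\}$ with probability tending to one. The right side of (14) is therefore $2\alpha(1-\alpha)+o(1)$, uniformly over $T'$. ∎

### 6.5 Proof of Proposition 4.6

We use Corollary 10.3 of Mackey et al. (2014). Let $(M_{ij})_{i,j\le N}$ be Hermitian $k\times k$ matrices with $\sum_{i,j}M_{ij}=0$ and $\|M_{ij}\|\le b$. For a uniform permutation $\pi$ and $t\ge0$,

$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_iM_{i\pi(i)}\Big)\ge t\Big\}\le k\exp\Big\{\frac{-t^2}{12s^2+4\sqrt2\,bt}\Big\},\qquad s^2=\frac1N\Big\|\sum_{i,j}M_{ij}^2\Big\|.$$

Let $x_i^\top$ be the rows of an $N\times p$ matrix whose columns form an orthonormal basis of $W$. Then $\sum_ix_i=0$, $\sum_ix_ix_i^\top=I_p$ and $\|x_i\|^2\le h_*$. Take

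$$M_{ij}=\begin{pmatrix}0&x_jx_i^\top\\x_ix_j^\top&0\end{pmatrix}.$$

For the permutation matrix $g$ of $\pi$, we have $\|PgP\|=\lambda_{\max}(\sum_iM_{i\pi(i)})$. Here $k=2p$, $b=h_*$ and $s^2=p/N\le h_*$. Setting $t=1/2$ and using $4(12+2\sqrt2)<60$ gives the claim. ∎
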